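\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{\huge The Critical Consensus Gain for Signum-Based Generalized Nash Equilibrium Seeking of $N$-Coalition Games with Distributive Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine the order of the consensus gain needed by the generalized Nash equilibrium (GNE) seeking algorithm of Sun and Hu for $N$-coalition games in which each agent holds only some of the shared constraints. The games are strictly monotone, with compact convex action sets and convex constraints, and have any dimension. Bounds are fixed on the numbers of agents and constraints, the diameter, the constraint values, and the first two derivatives of the data. Let $\sigma\le1$ be the Slater margin, $\mu\le1$ the strong monotonicity modulus, and $\Lambda=\min\{1/\sigma,1/\sqrt{\mu}\}$. First, we prove that if $\Lambda$ is finite, a gain of order $\Lambda$ gives convergence to the variational equilibrium. For strongly monotone games this holds even when no Lagrange multiplier exists. Then, for each large $\Lambda$, we construct an initial action and a game with four agents, two constraints and dimension $O(\log\Lambda)$ for which every gain up to $\Lambda/1000$ fails: the multipliers grow linearly and the constraints are violated on average. The worst-case critical gain is therefore $\Theta(\Lambda)$, while a gain independent of $\Lambda$ suffices if every agent holds all constraints. Furthermore, if $\Lambda$ is finite but unknown, a gain growing like $\sqrt t$ works, and no nondecreasing gain of smaller order works for all such games. The lower bounds concern this algorithm, not all seeking algorithms.
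\end{abstract}

\section{Introduction}

In an $N$-coalition game \cite{ye2018,ye2019}, each player is a network of agents that minimize the sum of their costs while competing with the other networks. When the players share constraints, the usual target is the variational equilibrium (VE), a generalized Nash equilibrium (GNE) at which all players face the same prices \cite{ffp}. Early work on constrained coalition games includes \cite{zeng}.

Sun and Hu \cite{sunhu} proposed to divide the shared constraints among the agents of each coalition, and called such constraints \emph{distributive}. An agent then stores and differentiates only its own constraints. The coalition recovers the gradient of its Lagrangian by signum-based average tracking \cite{chen,liang}, which is exact if its gain $\gamma$ dominates the rate of change of the tracked signals. With distributive constraints these signals contain the multipliers. The gain condition in \cite[Theorem 3]{sunhu} is accordingly expressed through a Lyapunov function centered at an optimal multiplier, which is unknown in advance. No such dependence arises with full constraint information, and Remark 6 of \cite{sunhu} points out the difference. It was not determined whether the difference is real or comes from the proof.

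Other GNE seeking methods treat gains and multipliers in different ways. Under Slater's condition, \cite{bianchi} uses adaptive gains and \cite{mudrik} uses gains that blow up at a deadline, and both exchange multipliers. The method of \cite{yin} exchanges none, but its limit need not be the VE. The regularization scheme of \cite{tatarenko} has no dual variables, and its best rates rest on an error bound. For convex optimization, augmented Lagrangian methods can converge without a constraint qualification \cite{andrews}. These results neither give a gain for distributive constraints nor show that a large one is necessary. We know of no earlier lower bound of this kind.

In this work, we give matching upper and lower bounds. Throughout, the games are strictly monotone and satisfy the convexity assumptions and fixed data bounds of Section \ref{pro}. Let $\sigma\le1$ be the Slater margin, $\mu\le1$ the strong monotonicity modulus, and $\Lambda=\min\{1/\sigma,1/\sqrt\mu\}$. The contributions are as follows.

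1) If $\Lambda<\infty$, a gain $C\Lambda$ gives convergence to the VE, where $C$ does not depend on the dimension. Compared with \cite{sunhu}, no bound on the optimal multipliers is needed for strongly monotone games, and these multipliers need not exist. The reason is that the product of the multiplier and the velocity stays below $C/\sqrt\mu$, even if the multiplier diverges.

2) For each $\Lambda\ge10^4$, we construct a game of dimension $O(\log\Lambda)$ and an initial action for which every gain up to $\Lambda/1000$ fails. The multipliers start at the value prescribed in \cite{sunhu}, and they diverge linearly. With full constraint information, the same game is solved with any gain. Thus the cost of distributing the constraints is real, and the worst-case critical gain is $\Theta(\Lambda)$.

3) The gain $C\sqrt{1+t}$ works for all games with $\Lambda<\infty$ and needs no knowledge of $\sigma$ or $\mu$. No nondecreasing gain of order $o(\sqrt t)$ has this property. We also give one game for which no constant gain works for all initial multipliers.

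Section \ref{pre} collects preliminaries, and Section \ref{pro} states the problem. Sections \ref{up} and \ref{low} present the upper and lower bounds. Section \ref{ex} gives an example without multipliers, and Section \ref{con} concludes. The main proofs are in the Appendix.

\section{Preliminaries}\label{pre}

\subsection{Notations}

The Euclidean and spectral norms are written $\|\cdot\|$. The projection onto a closed convex set $X$ is $\Pj_X$, the Jacobian of a map $U$ is $\mathcal JU$, and $\mathbf e_1$ is the first unit vector. The function $\sgn$ acts entrywise. We use the convention $1/0=\infty$.

\subsection{Preliminaries}

The first two lemmas are known. In both, $X$ is nonempty, closed and convex.

\begin{lemma}[Projection Inequality, Theorem 1.5.5 of \cite{fp}]\label{proj}
For every $z$ and every $x'\in X$, $(x'-\Pj_X[z])^\top(\Pj_X[z]-z)\ge0$.
\end{lemma}

\begin{lemma}[Regularized Gap Function, Theorem 3.2 of \cite{fuku}]\label{gap}
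Let $U$ be continuously differentiable, $H(\theta)=\Pj_X[\theta-U(\theta)]-\theta$, and $\Phi=-U^\top H-\frac12\|H\|^2$. Then $\Phi$ is continuously differentiable, and $\nabla\Phi=U+H-(\mathcal JU)^\top H$.
\end{lemma}

Signum dynamics are discontinuous. By a \emph{solution} we mean an absolutely continuous trajectory that satisfies the equations almost everywhere, with the following convention. On each edge $(j,l)$, each entry of $\sgn(y_j-y_l)$ with zero argument may take any value in $[-1,1]$, and the two endpoints use opposite values. Every Filippov solution \cite{filippov} is a solution in this sense. Gains are nonnegative, measurable and locally bounded.

The next lemma is a variant of the tracking results in \cite{chen,liang}.

\begin{lemma}[Finite-Time Average Tracking]\label{track}
On a connected undirected graph with $\nu$ nodes and edge set $\mathcal E$, consider the scalar signals
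\[
y_j=w_j+r_j,\qquad \dot w_j=-\gamma(t)\sum_{l:(j,l)\in\mathcal E}\sgn(y_j-y_l),
\]
where each $r_j$ is locally Lipschitz and $\sum_jw_j(0)=0$. Let $c>0$.
\begin{enumerate}
\item If $\max_j|y_j(0)|\le c$ and $\gamma(t)\ge\nu(c+\max_j|\dot r_j(t)|)$ almost everywhere on $[0,\tau]$, then $y_j=\frac1\nu\sum_lr_l$ on $[1,\tau]$.
\item If $w(0)=0$ and $\max_j|r_j|\le c$ on $[0,\tau]$, then $\|w\|\le2\nu^3c$ on $[0,\tau]$, for every gain.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{aA}.
\end{proof}

\begin{remark}
The version quoted in \cite[Lemma 3]{sunhu} has no graph-dependent factor, but one is needed. On a path of three nodes with $\dot r=(c,-c,-c)$, exact tracking requires $|\dot w_1|=4c/3$. This affects only constants below.
\end{remark}

\section{Problem Formulation}\label{pro}

\subsubsection{Game Description}
Coalition $i\in\{1,\dots,N\}$ has $n_i$ agents. Agent $(i,j)$ chooses $x_{ij}\in\Omega_{ij}$ and has a cost $f_{ij}(x)$. Here $x_i$ stacks the actions of coalition $i$, and $x\in\Omega=\prod_{i,j}\Omega_{ij}\subset\R^M$ stacks all actions. The cost of coalition $i$ is $f_i=\sum_jf_{ij}$, and $F(x)$ stacks the gradients $\nabla_{x_i}f_i(x)$. There are at most $n$ agents in total and at most $p$ shared constraints $g_s(x)\le0$. We write $g$ for the vector of the $g_s$, $\nabla g$ for the matrix with columns $\nabla g_s$, and $\Delta=\{x\in\Omega:g(x)\le0\}$.

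Let $\delta_{ijs}=1$ if agent $(i,j)$ holds $g_s$, and $\delta_{ijs}=0$ otherwise. Each constraint is held somewhere in each coalition, so $q_{is}=\sum_j\delta_{ijs}\ge1$. Full constraint information means that all $\delta_{ijs}$ equal $1$.

\subsubsection{Graph Topology}
The agents of coalition $i$ communicate over a graph with edge set $\mathcal E_i$.

\begin{assumption}\label{A1}
These graphs are undirected and connected.
\end{assumption}

\subsubsection{Game Assumptions}
A gain can be compared across games only after the scale of the data is fixed.

\begin{assumption}\label{A2}
The sets $\Omega_{ij}$ are compact and convex, and $\Delta\ne\emptyset$. All $f_{ij}$ and $g_s$ are twice continuously differentiable on $\R^M$, and each $g_s$ is convex. A number $B\ge1$ bounds the diameter of $\Omega$. On $\Omega$, it also bounds $|g_s|$ and the norms of the gradients and Hessians of all $f_{ij}$ and $g_s$.
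\end{assumption}

\begin{assumption}\label{A3}
$F$ is strictly monotone on $\Omega$. The numbers $\sigma,\mu\in[0,1]$ are such that some $\bar x\in\Omega$ has $g_s(\bar x)\le-\sigma$ for all $s$, and
\[
(F(x)-F(x'))^\top(x-x')\ge\mu\|x-x'\|^2,\qquad x,x'\in\Omega.
\]
\end{assumption}

Slater's condition corresponds to $\sigma>0$, and strong monotonicity to $\mu>0$. Either number may be zero. Define
\begin{equation}\label{Lam}
\Lambda=\min\{1/\sigma,\,1/\sqrt\mu\},\qquad \Lambda_t=\min\{\Lambda,\sqrt{1+t}\}.
\end{equation}
Both are at least $1$. The symbols $C,C_1,C_2,C_*$ denote positive constants that depend only on $n,p,B$, and $C$ may change from line to line.

\subsubsection{Algorithm}
We study Algorithm 3 of \cite{sunhu}, and allow its gains $\gamma_i$ to vary in time.

\medskip
\noindent\textbf{Algorithm 1} (Distributive Constraints \cite{sunhu})

\noindent\textbf{Initialization:} $x(0)\in\Omega$, $w_{ij}(0)=0$, $\lambda_s(0)=1$.

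\noindent\textbf{Dynamics:}
\begin{subequations}\label{alg}
\begin{align}
r_{ij}&=n_i\nabla_{x_i}f_{ij}(x)+\sum_s\frac{n_i\delta_{ijs}}{q_{is}}\lambda_s\nabla_{x_i}g_s(x),\label{algr}\\
y_{ij}&=w_{ij}+r_{ij},\\
\dot w_{ij}&=-\gamma_i(t)\sum_{l:(j,l)\in\mathcal E_i}\sgn(y_{ij}-y_{il}),\\
\dot x_{ij}&=\Pj_{\Omega_{ij}}[x_{ij}-y_{ij}^j]-x_{ij},\\
\dot\lambda_s&=\max\{\lambda_s+g_s(x),0\}-\lambda_s.\label{algl}
\end{align}
\end{subequations}
Here $y_{ij}^j$ is the block of $y_{ij}$ that corresponds to $x_{ij}$.

\textbf{Information Exchange of Algorithm 1}: Only the vectors $y_{ij}$ are sent to neighbors. Each holder of $g_s$ runs its own copy of \eqref{algl}. The copies start at the same value and coincide, so we use one symbol for them. With full constraint information, \eqref{alg} generates the same actions as Algorithm 1 of \cite{sunhu}.

By variation of constants, $x(t)$ is a convex combination of points of $\Omega$, and $\lambda(t)\ge0$. Hence
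\begin{equation}\label{speed}
\|\dot x\|\le B,\qquad|\dot\lambda_s|\le|g_s(x)|\le B.
\end{equation}
So solutions exist on $[0,\infty)$, and $x$ and $\lambda$ are continuously differentiable.

\subsubsection{Objective}
The VE is the unique $x^*\in\Delta$ with $F(x^*)^\top(x-x^*)\ge0$ for all $x\in\Delta$. It exists \cite[Corollary 2.2.5]{fp} and is a GNE \cite{ffp}. Our objective is to determine the following quantity.

\begin{definition}[Critical Gain]
For given $n,p,B,\sigma,\mu$, the critical gain $\gamma^*$ is the infimum of the constants $\gamma$ such that, with all $\gamma_i\equiv\gamma$, every solution of Algorithm 1 satisfies $x(t)\to x^*$ for every game obeying Assumptions \ref{A1}--\ref{A3}. The dimension $M$ is unrestricted, and $\inf\emptyset=\infty$.
\end{definition}

\section{A Sufficient Gain}\label{up}

\subsection{Full Decision Information}

\subsubsection{The Reference Flow}
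Let $\theta=(x,\lambda)$, $\Sigma=\Omega\times\{\lambda\ge0\}$, and $U(\theta)=(F(x)+\nabla g(x)\lambda,\,-g(x))$. The average of $r_{ij}$ over coalition $i$ is the $x_i$-block of $U$. Under exact tracking, \eqref{alg} therefore reduces to
\begin{equation}\label{flow}
\dot\theta=\Pj_\Sigma[\theta-U(\theta)]-\theta.
\end{equation}
Let $\Phi$ be the gap function of Lemma \ref{gap} for $U$ and $\Sigma$. The only part of $\dot r_{ij}$ that is not bounded in advance has size at most $C\|\lambda\|\|\dot x\|$. The next lemma bounds this product.

\begin{lemma}\label{est}
Under Assumptions \ref{A2} and \ref{A3}, every solution of \eqref{flow} with $\theta(0)\in\Sigma$ and $\max_s\lambda_s(0)\le1+B$ satisfies
\begin{align}
\|\lambda(t)\|&\le C\min\{1/\sigma,\sqrt{1+t}\},\label{lb}\\
\tfrac12\|\dot\theta(t)\|^2&\le\Phi(\theta(t))\le\frac{C}{\mu(1+t)}.\label{vb}
\end{align}
Consequently, $\|\lambda(t)\|\|\dot x(t)\|\le C\Lambda_t$.
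\end{lemma}
\begin{proof}
See Appendix \ref{aB}.
\end{proof}

\begin{lemma}\label{conv}
In the setting of Lemma \ref{est}, $x(t)\to x^*$ if $\sigma>0$ or $\mu>0$.
\end{lemma}
\begin{proof}
See Appendix \ref{aC}.
\end{proof}

The case $\sigma>0$ of Lemma \ref{conv} is the argument of \cite{liang,sunhu}, which also use $\Phi$. The $\sqrt t$ bound in \eqref{lb} is a drift estimate of a familiar type \cite{neely}. The additional ingredient is \eqref{vb}, whose constant involves no optimal multiplier.

\subsubsection{Convergence Analysis}

\begin{theorem}\label{T1}
There is a constant $C_*=C_*(n,p,B)$ with the following property. Suppose that Assumptions \ref{A1}--\ref{A3} hold and $\Lambda<\infty$. If $\gamma_i(t)\ge C_*\Lambda_t$ for all $i$ and $t$, then every solution of Algorithm 1 satisfies $x(t)\to x^*$. If all constraints are affine, or constraint information is full, then $\gamma_i(t)\ge C_*$ suffices.
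\end{theorem}
\begin{proof}
See Appendix \ref{aD}.
\end{proof}

\begin{remark}
The constant gain $C_*/\sqrt\mu$ can be computed from the data bounds and $\mu$ alone. It remains valid when Slater's condition fails.
\end{remark}

\subsection{Partial Decision Information}\label{part}

In Algorithm 4 of \cite{sunhu}, agent $(i,j)$ evaluates \eqref{algr} and \eqref{algl} at a locally Lipschitz estimate $z_{ij}(t)$ of $x(t)$. The multipliers are held at $1$ until a time $T_2$. The estimates come from the finite-time observer of \cite{cao}, tuned to be exact from time $T_2$ on.

\begin{corollary}\label{Cp}
Suppose that $z_{ij}(t)=x(t)$ for $t\ge T_2$, and that $B$ also bounds $\|\nabla f_{ij}\|$ and $\|\nabla g_s\|$ at $z_{ij}(t)$ for $t\le T_2$. Then Theorem \ref{T1} holds for this algorithm, with a larger $C_*(n,p,B)$.
\end{corollary}
\begin{proof}
See Appendix \ref{aD}.
\end{proof}

\section{A Necessary Gain}\label{low}

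Theorem \ref{T1} maintains exact tracking. A loss of tracking could be harmless, so a lower bound has to show that the algorithm never recovers. We construct a game in which it does not.

\subsection{Game Design}

Fix $0<\eps\le10^{-4}$, and put
\[
L=\frac1{10\eps}\ge1000,\qquad T=\frac1{10\eps^2}.
\]
The game has three parts. One variable slowly raises the multipliers to $L$. A bank of weakly damped oscillators produces a pulse at about time $T$. This pulse drives a two-agent coalition into the curved part of its constraints.

The frequencies come from a standard random choice.

\begin{lemma}\label{freq}
For $k=\lceil801\ln(40T)\rceil$, there are $\omega_1,\dots,\omega_k\in[0,1]$ such that $K(\rho)=\frac1k\sum_j\cos(\omega_j\rho)$ satisfies $|K(\rho)|\le0.6$ for $2\le\rho\le T$.
\end{lemma}
\begin{proof}
See Appendix \ref{aE}.
\end{proof}

Let $Q$ be an orthogonal matrix with first row $(1,\dots,1)/\sqrt k$, and let $S=Q\operatorname{diag}(\omega_j)Q^\top$. Then $S$ is symmetric, $\|S\|\le1$, and $\mathbf e_1^\top\cos(\rho S)\mathbf e_1=K(\rho)$.

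Let $\varphi$ be the even $C^2$ function that vanishes on $[-1,1]$ and has $\varphi''(u)=\min\{1,2(u-1)/\eps\}$ for $u\ge1$. It is convex, and
\begin{equation}\label{phi}
u-1-\eps/4\le\varphi'(u)\le u-1,\qquad u\ge1.
\end{equation}

The game $\Gamma_\eps$ has three coalitions. Coalition 1 consists of two adjacent agents with actions $a,b\in[-5,5]$. Coalition 2 is one agent with action $\zeta\in\R^{k-1}$, $\|\zeta\|\le5$. Coalition 3 is one agent with action $(\eta,v)\in\R^k\times\R$, $\|\eta\|\le5$, $|v|\le1$. Writing $\xi=((a+b)/\sqrt2,\zeta)\in\R^k$, set
\begin{align*}
f_{11}=f_{12}&=\tfrac{\eps^2}4(a^2+b^2)+\tfrac12\xi^\top S\eta,\\
f_{21}&=\tfrac{\eps^2}2\|\zeta\|^2+\xi^\top S\eta,\\
f_{31}&=\tfrac{\eps^2}2\|\eta\|^2-\xi^\top S\eta+\tfrac12(v-2)^2,\\
g_1&=\varphi(2b-a)+\eps v,\\
g_2&=\varphi(2a-b)+\eps v.
\end{align*}
Agent $(1,1)$ holds only $g_1$, and agent $(1,2)$ holds only $g_2$. The other two agents hold both constraints. Only coalition 1 has an edge, and we write $\gamma=\gamma_1$.

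The bilinear terms contribute a skew-symmetric matrix to $\mathcal JF$, so we may take $\mu=\eps^2$. The point with $v=-1$ and all other actions zero gives $\sigma=\eps$. On $\Omega$ we have $|g_s|\le99$, $\|\nabla g_s\|\le32$ and $\|\nabla^2g_s\|\le5$. The cost gradients and Hessians have norms at most $14$ and $2$, and the diameter is at most $21$. Thus Assumptions \ref{A1}--\ref{A3} hold with
\begin{equation}\label{par}
n=4,\quad p=2,\quad B=100,\quad\Lambda=1/\eps,
\end{equation}
and $M=2k+2=O(\log\Lambda)$. Feasible points have $v\le0$, so the VE is $x^*=0$.

To specify the initial action, define
\begin{equation}\label{free}
\begin{bmatrix}\xi^\circ(t)\\ \eta^\circ(t)\end{bmatrix}
=\frac3{\sqrt2}\,e^{\eps^2(T-t)}
\begin{bmatrix}\cos((t-T)S)\,\mathbf e_1\\ \sin((t-T)S)\,\mathbf e_1\end{bmatrix}.
\end{equation}
Let $x^\circ$ be the point with $a=b$, $\xi=\xi^\circ(0)$, $\eta=\eta^\circ(0)$ and $v=1$.

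\subsection{Divergence Analysis}

The symmetry of $\Gamma_\eps$ reduces the relevant dynamics to three scalar equations.

\begin{lemma}\label{red}
For $\Gamma_\eps$, the system \eqref{alg} has a unique solution from each initial state with $x\in\Omega$, $\lambda\ge0$ and all $w_{ij}=0$. If initially $a=b$ and $\lambda_1=\lambda_2$, these equalities persist. Denote the common values by $u$ and $\lambda$, and the first entry of $w_{11}$ by $w$. Then
\begin{subequations}\label{three}
\begin{align}
\dot u&=\Pj_{[-5,5]}[u+D]-u,\quad D=2\lambda\varphi'(u)-w+d,\\
\dot w&=\gamma(t)\sgn(3\lambda\varphi'(u)-w),\\
\dot\lambda&=\max\{\varphi(u)+\eps v,-\lambda\},
\end{align}
\end{subequations}
where $d=-\eps^2u-\mathbf e_1^\top S\eta/\sqrt2$ satisfies $|d|\le4$ and $|\dot d|\le8$.
\end{lemma}
\begin{proof}
See Appendix \ref{aF}.
\end{proof}

Exact tracking means $w=3\lambda\varphi'(u)$. It gives $D=-\lambda\varphi'(u)+d$, a restoring force. If $w$ is too slow, the term $2\lambda\varphi'(u)$ acts as positive feedback: one agent moves $a$ toward $2b$, while the other moves $b$ toward $2a$. By the time $w$ has caught up, it is large enough to throw $u$ to the opposite side. The constraints are violated on both sides, so $\lambda$ keeps growing. The next lemma shows that this relaxation mechanism sustains itself.

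\begin{lemma}[Multiplier Runaway]\label{run}
Consider \eqref{three} for $t\ge t_1$, with $|d|\le4$ and $|v|\le1$. Let $\ell(t)=\ell(t_1)+(t-t_1)/3$ with $\ell(t_1)\ge1000$, and let $\gamma$ be nondecreasing with $\gamma\le\ell/100$. Suppose that
\[
u(t_1)=4,\quad|w(t_1)|\le\lambda(t_1),\quad\lambda(t_1)\ge\ell(t_1)-10.
\]
Then $\lambda(t)\ge\ell(t)-12$ for all $t\ge t_1$.
\end{lemma}
\begin{proof}
See Appendix \ref{aG}.
\end{proof}

The pulse brings the algorithm from its prescribed initialization to such a state.

\begin{theorem}\label{T2}
Let $0<\eps\le10^{-4}$, and run Algorithm 1 on $\Gamma_\eps$ from $x(0)=x^\circ$. If the gain is nondecreasing and
\begin{equation}\label{small}
0\le\gamma(t)\le10^{-3}\max\{1/\eps,\sqrt t\},\qquad t\ge0,
\end{equation}
then, for $s=1,2$,
\begin{equation}\label{fail}
\liminf_{t\to\infty}\frac{\lambda_s(t)}t=\liminf_{t\to\infty}\frac1t\int_0^tg_s(x(t'))\,dt'\ge\frac13.
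\end{equation}
In particular, the distance from $x(t)$ to $\Delta$ does not tend to zero. The same holds for the algorithm of Section \ref{part} if the estimates are exact at all times and $T_2\le1/(2\eps)$.
\end{theorem}
\begin{proof}
See Appendix \ref{aH}.
\end{proof}

\begin{remark}
Suppose that both agents of coalition 1 hold both constraints. Then $r_{11}=r_{12}$, so $w_{11}=w_{12}=0$ at all times and the algorithm follows \eqref{flow}. By Lemma \ref{conv}, it converges for every gain. The failure in Theorem \ref{T2} is thus caused by the distribution of the constraints alone.
\end{remark}

Combining the two theorems gives the main result.

\begin{theorem}\label{T3}
Fix $n\ge4$, $p\ge2$ and $B\ge100$, and consider the games satisfying Assumptions \ref{A1}--\ref{A3}.
\begin{enumerate}
\item If $10^4\le\Lambda<\infty$, then
\[
10^{-3}\min\Big\{\frac1\sigma,\frac1{\sqrt\mu}\Big\}\le\gamma^*\le C_*\min\Big\{\frac1\sigma,\frac1{\sqrt\mu}\Big\}.
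\]
If $\sigma=\mu=0$, then $\gamma^*=\infty$.
\item The gain $C_*\sqrt{1+t}$ gives convergence to the VE for all games with $\Lambda<\infty$. No nondecreasing gain $\gamma(t)=o(\sqrt t)$ does.
\item For the single game $\Gamma_{10^{-4}}$, no constant gain gives convergence to the VE for all initial actions and all common initial values of the multipliers.
\end{enumerate}
\end{theorem}
\begin{proof}
The positive statements follow from Theorem \ref{T1}.

For the lower bound in 1), take $\eps=1/\Lambda=\max\{\sigma,\sqrt\mu\}$. Then $\Gamma_\eps$ belongs to the class, and Theorem \ref{T2} applies to every constant $\gamma\le10^{-3}\Lambda$. If $\sigma=\mu=0$, every $\Gamma_\eps$ belongs to the class.

For 2), choose $t'$ such that $\gamma(t)\le10^{-3}\sqrt t$ for $t\ge t'$. Then choose $\eps\le10^{-4}$ with $\gamma(t')\le10^{-3}/\eps$, so that \eqref{small} holds.

For 3), start from $a=b=4$ and $\lambda_1=\lambda_2=\max\{1000,100\gamma\}$. Lemma \ref{run} applies with $t_1=0$ and $\ell(0)=\lambda(0)$, and gives \eqref{fail}.
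\end{proof}

\begin{remark}
Theorem \ref{T2} holds for every function $\gamma(t)$ satisfying its hypotheses, however that function is generated. It therefore covers adaptive laws that produce a nondecreasing gain shared by the two agents. To succeed on $\Gamma_\eps$ from $x^\circ$, such a law must exceed the bound \eqref{small} at some time.
\end{remark}

\begin{remark}
The bounds match in $\sigma$ and $\mu$, and we have not optimized their dependence on $n,p,B$. The dimension of $\Gamma_\eps$ grows logarithmically, and $\varphi''$ has a Lipschitz constant of order $1/\eps$. We do not determine the critical gain when the dimension or the third derivatives are also bounded.
\end{remark}

\section{An Example Without Multipliers}\label{ex}

Let coalition 1 consist of two adjacent agents with actions $a,b\in[-1,1]$, and let coalition 2 be one agent with action $c\in[-1,1]$. Take
\[
f_{11}=\tfrac12(a-1)^2+ac,\quad f_{12}=\tfrac12b^2,\quad f_{21}=\tfrac12c^2-ac.
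\]
The constraints are $g_1=(a-c)^2$ and $g_2=(b-c)^2$. Each agent of coalition 1 holds the one that involves its own action, and coalition 2 holds both.

Here $F=(a-1+c,\,b,\,c-a)$, $\mu=1$ and $\sigma=0$. The feasible set is the segment $a=b=c$, and $x^*=(\frac13,\frac13,\frac13)$ is interior to $\Omega$. Since $\nabla g(x^*)=0$ and $F(x^*)=(-\frac13,\frac13,0)\ne0$, no Lagrange multiplier exists. The theorems of \cite{sunhu} do not apply.

Theorem \ref{T1} nevertheless gives $x(t)\to x^*$ with the constant gain $C_*$. Its proof and \eqref{vb} also give $\dot x\to0$. A finite cluster point of $\lambda(t)$ would then be a Lagrange multiplier, so $\|\lambda(t)\|\to\infty$. Thus a constant gain can track exactly while the multipliers diverge.

\section{Conclusions}\label{con}

In this work, we showed that signum-based GNE seeking with distributive constraints has a worst-case critical gain of order $\min\{1/\sigma,1/\sqrt\mu\}$, under fixed data bounds and in unrestricted dimension. Above this order, the algorithm converges, and strong monotonicity can replace Slater's condition. Below it, one delayed pulse can start a permanent runaway of the multipliers. When the two parameters are unknown, $\sqrt t$ is the least order of growth for a nondecreasing gain. Convergence for an individual strictly monotone game that has neither a Slater point nor a positive modulus is not settled here.

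\appendix

\subsection{Proof of Lemma \ref{track}}\label{aA}

Let $\TV(z)$ be the sum of $|z_j-z_l|$ over the undirected edges. If $\sum_jz_j=0$, connectivity gives
\[
\TV(z)\ge\max_jz_j-\min_jz_j\ge\|z\|/\sqrt\nu.
\]
The two endpoints of each edge use opposite signs, so $\sum_jw_j=0$ at all times.

\textit{Proof of 1)}: Put $\tilde y_j=y_j-\frac1\nu\sum_lr_l$. These numbers sum to zero, and $\|\tilde y(0)\|\le\|y(0)\|\le\sqrt\nu c$. Almost everywhere on $[0,\tau]$,
\begin{align*}
\frac12\frac{d}{dt}\|\tilde y\|^2&=\tilde y^\top\dot r-\gamma\TV(\tilde y)\\
&\le\Big(\sqrt\nu\max_j|\dot r_j|-\frac\gamma{\sqrt\nu}\Big)\|\tilde y\|\le-\sqrt\nu c\|\tilde y\|.
\end{align*}
Thus $\tilde y=0$ on $[1,\tau]$.

\textit{Proof of 2)}: Since $w=y-r$,
\[
\frac12\frac d{dt}\|w\|^2\le-\gamma(\TV(y)-\TV(r))\le-\gamma(\TV(w)-2\TV(r)).
\]
As $\TV(r)\le\nu^2c$, the right side is nonpositive whenever $\|w\|\ge2\nu^3c$.

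\subsection{Proof of Lemma \ref{est}}\label{aB}

The flow \eqref{flow} is locally Lipschitz, stays in $\Sigma$, and satisfies \eqref{speed}. Define $h=\lambda^\top g(x)$ and
\begin{align*}
R_x&=-(F+\nabla g\,\lambda)^\top\dot x-\|\dot x\|^2,\\
R_\lambda&=g^\top\dot\lambda-\|\dot\lambda\|^2,\qquad R=R_x+R_\lambda.
\end{align*}
Then $\Phi=R+\frac12\|\dot\theta\|^2$.

\textit{Step 1: Basic relations.} For $x'\in\Omega$, Lemma \ref{proj} gives
\[
(F+\nabla g\,\lambda)^\top(x-x')\le R_x+\dot x^\top(x'-x).
\]
The choice $x'=x$ shows that $R_x\ge0$, and $R_\lambda\ge0$ follows in the same way. By the convexity of $g$,
\begin{equation}\label{vi}
h-\lambda^\top g(x')+F(x)^\top(x-x')\le R_x+\dot x^\top(x'-x).
\end{equation}
Since $\dot\lambda_s=\max\{g_s,-\lambda_s\}$, we have $(\dot\lambda_s-g_s)(\dot\lambda_s+\lambda_s)=0$. Summing over $s$ gives
\begin{equation}\label{ll}
\frac12\frac d{dt}\|\lambda\|^2=h+R_\lambda.
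\end{equation}

The off-diagonal blocks of $\mathcal JU$ cancel in its quadratic form, and $\sum_s\lambda_s\nabla^2g_s$ is positive semidefinite. The segment from $x$ to $x+\dot x$ lies in $\Omega$, so $\dot x^\top\mathcal JF\dot x\ge\mu\|\dot x\|^2$. Lemma \ref{gap} now gives
\begin{equation}\label{dphi}
\dot\Phi=-R-\dot\theta^\top\mathcal JU\dot\theta\le-R-\mu\|\dot x\|^2.
\end{equation}
Initially $\Phi\le\|U\|\|\dot\theta\|\le C$. Hence $R\le\Phi\le C$ at all times, and $\int_0^\infty R\,dt\le C$.

\textit{Step 2: The multiplier.} Taking $x'=\bar x$ in \eqref{vi} gives
\begin{equation}\label{hb}
h\le C-\sigma\|\lambda\|.
\end{equation}
By \eqref{ll}, $\frac12\frac d{dt}\|\lambda\|^2\le C-\sigma\|\lambda\|$. This proves \eqref{lb}.

\textit{Step 3: The velocity.} Suppose that $\mu>0$, since otherwise \eqref{vb} is already proved. Differentiating $h$ gives
\[
\dot h=R_\lambda+\|\dot\lambda\|^2-R_x-\|\dot x\|^2-F^\top\dot x.
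\]
Solve for $\|\dot\lambda\|^2$, and use $\|\dot x\|\le B$ and $\|F\|\le C$. The result is
\begin{equation}\label{key}
2\Phi\le\dot h+3R+C\|\dot x\|.
\end{equation}
Fix $\tau>0$ and put $I=\int_0^\tau t\Phi\,dt$. We multiply \eqref{key} by $t$ and bound the three integrals on the right. By \eqref{ll} and \eqref{hb},
\begin{align*}
\int_0^\tau t\dot h\,dt&=\tau h(\tau)-\int_0^\tau h\,dt\\
&\le C\tau+\tfrac12\|\lambda(0)\|^2+\int_0^\tau R_\lambda\,dt\le C(1+\tau).
\end{align*}
Next, $\int_0^\tau tR\,dt\le C\tau$. Finally, \eqref{dphi} gives
\[
\mu\int_0^\tau t^2\|\dot x\|^2dt\le-\int_0^\tau t^2\dot\Phi\,dt\le2I,
\]
so $\int_0^\tau t\|\dot x\|\,dt\le\sqrt{2\tau I/\mu}$ by the Cauchy--Schwarz inequality. Therefore
\[
2I\le C(1+\tau)+C\sqrt{\tau I/\mu}.
\]
Young's inequality and $\mu\le1$ give $I\le C(1+\tau)/\mu$. Since $\Phi$ is nonincreasing, $\frac12\tau^2\Phi(\theta(\tau))\le I$. This proves \eqref{vb} for $\tau\ge1$. For $\tau\le1$, it follows from $\Phi\le C$.

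Multiplying \eqref{lb} by $\|\dot x\|\le B$ gives $\|\lambda\|\|\dot x\|\le C\min\{1/\sigma,\sqrt{1+t}\}$. Combining \eqref{lb} with \eqref{vb} gives $\|\lambda\|\|\dot x\|\le C/\sqrt\mu$. The last claim follows.

\subsection{Proof of Lemma \ref{conv}}\label{aC}

\textit{Case $\mu>0$.} By \eqref{vb}, $R\to0$ and $\|\dot\theta\|=O(t^{-1/2})$. Since $g_s\le\dot\lambda_s$, every cluster point of $x(t)$ lies in $\Delta$. Hence $\liminf F(x^*)^\top(x-x^*)\ge0$. Taking $x'=x^*$ in \eqref{vi} and using strong monotonicity, we obtain
\begin{equation}\label{ls}
\limsup_{t\to\infty}\big(h+\mu\|x-x^*\|^2\big)\le0.
\end{equation}
In particular, $\limsup h\le0$, and \eqref{ll} gives $\|\lambda\|=o(\sqrt t)$. Using \eqref{ll} once more,
\[
|h|\le\|\lambda\|\|\dot\lambda\|+R_\lambda\to0.
\]
Now \eqref{ls} gives $x\to x^*$.

\textit{Case $\sigma>0$.} The point $x^*$ minimizes $F(x^*)^\top x$ over $\Delta$. By Slater's condition \cite[Theorem 28.2]{rock}, there is $\lambda^*\ge0$ with $F(x^*)^\top(x-x^*)+\lambda^{*\top}g(x)\ge0$ on $\Omega$. Let
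\[
V=\Phi+\tfrac12\|x-x^*\|^2+\tfrac12\|\lambda-\lambda^*\|^2.
\]
From \eqref{vi} with $x'=x^*$, \eqref{ll}, \eqref{dphi} and $\dot\lambda\ge g$,
\begin{align*}
\dot V&\le-F(x)^\top(x-x^*)-\lambda^{*\top}g(x)\\
&\le-(F(x)-F(x^*))^\top(x-x^*).
\end{align*}
The last expression is nonpositive, integrable and uniformly continuous in $t$. It tends to zero by Barbalat's lemma. Strict monotonicity and compactness give $x\to x^*$.

\subsection{Proofs of Theorem \ref{T1} and Corollary \ref{Cp}}\label{aD}

By \eqref{algr} and \eqref{speed}, there is $C_1$ such that
\begin{equation}\label{rb}
\|y_{ij}(0)\|\le C_1,\qquad\|\dot r_{ij}\|\le C_1(1+\|\lambda\|\|\dot x\|).
\end{equation}
Choose $C_2$ so that Lemma \ref{est} gives $\|\lambda\|\|\dot x\|\le C_2\Lambda_t$ for \eqref{flow}. By \eqref{speed}, we may also require that every solution of \eqref{alg} has $\|\lambda\|\|\dot x\|\le C_2$ on $[0,1]$. Set $C_*=2nC_1(1+C_2)$.

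Suppose that the continuous function $\|\lambda\|\|\dot x\|/\Lambda_t$ reaches $2C_2$, and let $\tau>1$ be the first such time. On $[0,\tau]$,
\[
n_i\big(C_1+\max_j\|\dot r_{ij}\|\big)\le2nC_1(1+C_2\Lambda_t)\le\gamma_i(t).
\]
Lemma \ref{track}, applied entrywise, shows that tracking is exact on $[1,\tau]$. So $\theta$ follows \eqref{flow} on that interval, and $\lambda_s(1)\le1+B$. Lemma \ref{est} gives
\[
\|\lambda(\tau)\|\|\dot x(\tau)\|\le C_2\Lambda_{\tau-1}\le C_2\Lambda_\tau,
\]
a contradiction. Thus tracking is exact on $[1,\infty)$, and Lemma \ref{conv} gives $x(t)\to x^*$.

If the constraints are affine, the term $\|\lambda\|\|\dot x\|$ is absent from \eqref{rb}. With full constraint information, the multiplier term in \eqref{algr} is the same for all agents of a coalition. It can be subtracted from $r_{ij}$ and $y_{ij}$ without changing $w_{ij}$, and what remains has initial value and derivative bounded by $C_1$, enlarged if necessary. In both cases Lemma \ref{track} gives exact tracking on $[1,\infty)$ when $\gamma_i\ge2nC_1$. This proves Theorem \ref{T1}.

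For Corollary \ref{Cp}, we have $\|r_{ij}\|\le C$ on $[0,T_2]$. Part 2) of Lemma \ref{track} gives $\|y_{ij}(T_2)\|\le C$, whatever the gains. Moreover, $\sum_jw_{ij}(T_2)=0$ and $\lambda_s(T_2)=1$. After $T_2$ the dynamics are \eqref{alg}. The preceding proof applies from time $T_2$ with a larger $C_1$, because $\Lambda_{t-T_2}\le\Lambda_t$.

\subsection{Proof of Lemma \ref{freq}}\label{aE}

Choose the $\omega_j$ independently and uniformly in $[0,1]$. For $\rho\ge2$, the expectation of $K(\rho)$ is $\sin\rho/\rho$, of absolute value at most $1/2$. By Hoeffding's inequality \cite{hoeffding}, the mean of $k$ independent variables in $[-1,1]$ differs from its expectation by more than $1/20$ with probability at most $2e^{-k/800}$.

The grid with spacing $1/20$ that starts at $2$ has at most $20T$ points in $[2,T]$, and $40Te^{-k/800}<1$. So some choice of frequencies has $|K|\le0.55$ at all these points. Since $K$ is $1$-Lipschitz, $|K|\le0.6$ on $[2,T]$.

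\subsection{Proof of Lemma \ref{red}}\label{aF}

Put $\tilde y=y_{11}-y_{12}$. Since $w_{11}+w_{12}=0$, the vectors $y_{11}$ and $y_{12}$ equal $\frac12(r_{11}+r_{12}\pm\tilde y)$. Hence $\dot x$ and $\dot\lambda$ are locally Lipschitz functions of $(x,\lambda_1,\lambda_2,\tilde y)$. So are $\dot r_{11}$ and $\dot r_{12}$, because $\varphi''$ is Lipschitz. Moreover,
\[
\dot{\tilde y}=\dot r_{11}-\dot r_{12}-2\gamma(t)\sgn(\tilde y).
\]
The set-valued sign is monotone. The squared distance between two solutions in these coordinates therefore satisfies a Gronwall inequality on bounded intervals, which proves uniqueness.

The system is unchanged if we exchange the two agents of coalition 1, the actions $a$ and $b$, and the two constraints. By uniqueness, a symmetric initial state gives a symmetric solution.

At $a=b=u$ we have $\partial_ag_1=-\varphi'(u)$, $\partial_ag_2=2\varphi'(u)$ and $2\partial_af_{11}=2\partial_af_{12}=-d$. Since $n_1/q_{1s}=2$, the first entries of $y_{11}$ and $y_{12}$ are
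\[
w-d-2\lambda\varphi'(u)\quad\text{and}\quad-w-d+4\lambda\varphi'(u).
\]
Substitution gives \eqref{three}. The bounds on $d$ follow from $|u|,\|\eta\|\le5$ and $|\dot u|,\|\dot\eta\|\le10$.

\subsection{Proof of Lemma \ref{run}}\label{aG}

Integrating \eqref{phi} gives
\begin{equation}\label{rates}
\begin{aligned}
-\eps\le\dot\lambda&\le8.1&&\text{always},\\
\dot\lambda&\ge1/3&&\text{if }|u|\ge2,\\
\dot\lambda&\ge4.4&&\text{if }|u|\ge4.
\end{aligned}
\end{equation}
Call a time $t$ \emph{good} if $|u(t)|\ge4$, $\gamma(t)\ge22$ and $\lambda(t)\ge\ell(t)-10$.

\textit{Step 1: Reaching a good time.} Starting at $t_1$, as long as $u\ge4$ and $w\le5\lambda$, the multiplier increases and
\[
D\ge2\lambda(3-\eps/4)-5\lambda-4\ge1.
\]
Thus $\dot u=5-u$, the inequality $u\ge4$ persists, and $\lambda-\ell$ increases. If $w<5\lambda$ forever, the lemma follows. Otherwise, let $t_2$ be the first time with $w=5\lambda$. The function $w-5\lambda$ is negative at $t_1$, and its derivative on $[t_1,t_2]$ is at most $\gamma(t_2)-22$. Hence $\gamma(t_2)>22$, and $t_2$ is good.

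\textit{Step 2: Leaving one side requires a large $w$.} Let $\tau_0$ be good. The system \eqref{three} is invariant under $(u,w,d)\mapsto(-u,-w,-d)$, so we may assume $u(\tau_0)\ge4$. While $u\ge2$, the function $\lambda-\ell$ does not decrease. If $u>2$ forever, the lemma follows.

Otherwise, let $\tau$ be the first time after $\tau_0$ with $u=2$, and let $\tau'$ be the last time in $[\tau_0,\tau]$ with $u=4$. Then $\dot u(\tau')\le0$, so $D(\tau')\le0$. Since $\lambda\ge990$, at time $\tau'$ we have
\[
w\ge2\lambda(3-\eps/4)-4\ge2.5\lambda.
\]
On $[\tau',\tau]$, \eqref{phi} gives $3\lambda\varphi'(u)>2.5\lambda$. At almost every time in this interval with $w<2.5\lambda$, we therefore have $\dot w=\gamma\ge22>2.5\dot\lambda$. So $w-2.5\lambda$ cannot become negative, and $w(\tau)\ge2.5\lambda(\tau)$.

\textit{Step 3: Crossing to the other side.} Put $\hat\lambda=\lambda(\tau)\ge\ell(\tau)-10\ge990$. On $[\tau,\tau+3]$,
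\[
\lambda\le\hat\lambda+25,\qquad\gamma\le(\hat\lambda+11)/100,\qquad w\ge2.4\hat\lambda.
\]
Whenever $u\le2$ in this interval, $\varphi'(u)\le1$, and so
\[
D\le2(\hat\lambda+25)-2.4\hat\lambda+4\le-7.
\]
The projection then equals $-5$. It follows that $u(\tau+\rho)=-5+7e^{-\rho}$ for $0\le\rho\le3$, and that $u\le-4$ on $[\tau+2,\tau+3]$.

By \eqref{rates}, $\lambda\ge\ell-12$ throughout $[\tau,\tau+3]$, and
\[
\lambda(\tau+3)\ge\hat\lambda-2\eps+4.4\ge\ell(\tau+3)-10.
\]
Thus $\tau+3$ is good. Each repetition of Steps 2 and 3 advances time by at least $3$, so the bound $\lambda\ge\ell-12$ holds for all $t\ge t_1$.

\subsection{Proof of Theorem \ref{T2}}\label{aH}

\textit{Step 1: The pulse.} The first entry of $\xi^\circ/\sqrt2$ is
\[
u^\circ(t)=\tfrac32e^{\eps^2(T-t)}K(T-t).
\]
For $0\le t\le T-2$, Lemma \ref{freq} gives $|u^\circ|\le0.9e^{0.1}<1$. For $T-2\le t\le T$, we have $u^\circ\ge\frac32e^{0.1}\cos2>-1$. Also, $u^\circ(T)=\frac32$. So the first time $t_0$ with $|u^\circ|=1$ lies in $(T-2,T)$, and $u^\circ(t_0)=1$.

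Put $\rho_0=T-t_0$, so that $K(\rho_0)\le2/3$. For $0\le\alpha\le2$, convexity of the tangent gives $\tan(\alpha/2)\le\alpha$, and hence $\alpha\sin\alpha\ge1-\cos\alpha$. Averaging over $\alpha=\omega_j\rho_0$ gives
\[
-\rho_0K'(\rho_0)\ge1-K(\rho_0)\ge1/3.
\]
Thus $-K'(\rho_0)\ge1/6$, and
\begin{equation}\label{hit}
\dot u^\circ(t_0)\ge\tfrac14-\eps^2\ge\tfrac15.
\end{equation}

\textit{Step 2: The solution before the pulse.} We claim that on $[0,t_0]$ the solution is
\[
\xi=\xi^\circ,\quad\eta=\eta^\circ,\quad u=u^\circ,\quad v=1,\quad w=0,\quad\lambda=1+\eps t.
\]
Along this trajectory $\varphi(u)=\varphi'(u)=0$, so $y_{11}=y_{12}$ and $g_1=g_2=\eps$. The functions \eqref{free} satisfy
\[
\dot\xi=-\eps^2\xi-S\eta,\qquad\dot\eta=-\eps^2\eta+S\xi,
\]
which are the dynamics of these variables without projections. Both $(\xi^\circ,\eta^\circ)$ and its derivative have norm at most $2.5$, so those projections are inactive. Finally, $\dot v=\Pj_{[-1,1]}[2-2\eps\lambda]-v=0$, because $\lambda\le1+L$. The claim follows from uniqueness.

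In particular, $\lambda(t_0)\ge L+\frac14$, and $d(t_0)=\dot u^\circ(t_0)\ge\frac15$ by \eqref{hit}. If the multipliers are held until $T_2\le1/(2\eps)$, the only change is that $\lambda=1+\eps\max\{t-T_2,0\}$, and both bounds still hold.

\textit{Step 3: Loss of tracking.} Define $\ell(t)=L+(t-t_0)/3$. Since $t_0\le\eps^{-2}$, for $t=t_0+\rho$ with $\rho\ge0$ we have
\[
\max\{1/\eps,\sqrt t\}\le\sqrt{\eps^{-2}+\rho}\le1/\eps+\eps\rho/2\le10\ell(t).
\]
Hence $\gamma\le\ell/100$ for $t\ge t_0$. For $0\le\rho\le30$, this bound, \eqref{rates} and Lemma \ref{red} give
\[
\lambda\ge L,\qquad|w|\le L\rho/50,\qquad d\ge\tfrac15-8\rho.
\]
As long as $1+\rho/10\le u\le4$, \eqref{phi} yields
\[
D\ge2L\Big(\frac\rho{10}-\frac\eps4\Big)-\frac{L\rho}{50}+\frac15-8\rho\ge\frac3{20},
\]
where we used $L\eps=1/10$ and $L\ge1000$. Thus $\dot u=\min\{D,5-u\}\ge3/20$. This exceeds $1/10$, so the inequality $u\ge1+\rho/10$ persists until $u$ reaches $4$. That happens at a time $t_1\le t_0+30$.

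\textit{Step 4: Runaway.} At $t_1$ we have $u=4$, $|w|\le0.6L\le\lambda$ and $\lambda\ge L\ge\ell-10$. Lemma \ref{run} gives $\lambda(t)\ge\ell(t)-12$ for all $t\ge t_1$. Since $\lambda\ge1$ at all times and $g_s\ge-\eps$, we have $\dot\lambda_s=g_s(x)$ whenever the multipliers are running. Integration proves \eqref{fail}.

\end{document}
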